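\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{How Much Algebra Does the Operator-Slice Theorem Need?\\
A Proof by Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patching the sites of a network one at a time can leave an interaction between them undetected. Which interactions
escape? For two sites whose connection follows an irreducible curve $P=0$, the operator-slice theorem of Kadu,
Kalyanasundaram and Krishnan shows that they are exactly the multiples of one polynomial of degree $1+\deg P$. Their proof
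invokes B\'ezout's theorem. We prove the full theorem from division with remainder in one variable. The argument takes a
smallest counterexample, divides one leading coefficient by another, and reads off a contradiction. It uses no
intersection theorem, resultant, field of fractions, Gauss's lemma or unique factorisation. It also finds the undetected
interactions on every continuous connection, including ReLU, where no irreducible $P$ exists.
\end{abstract}

% ============================================================== 1 ====
\section{Introduction}
\label{sec:intro}

Activation patching studies a network by overwriting the output of a component, or \emph{site}, and watching a readout.
Suppose that site $A$ feeds site $B$, and that their outputs are summarised by numbers $a$ and $b$. Overwriting $B$ moves
the state along a vertical line $a=a_0$. Overwriting $A$ moves it along the graph $b=e(a)$ of the connection. Two
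candidate mechanisms whose difference is zero on both sets fit all such experiments equally well. What can that
difference be?

\citet[Theorem~2]{kadu} answer this for polynomial mechanisms. If the graph lies on an irreducible curve $P=0$, the
undetected differences are the multiples of $(a-a_0)P$. That these multiples go undetected is immediate. The work lies in
showing that nothing else does, and their proof passes this work to B\'ezout's theorem. This note does it directly.

\paragraph{Contributions.} (i) A self-contained proof of the operator-slice theorem at full strength, built on a single
division in $\R[a]$ (\S\ref{sec:theory}; the complete proof is the first three paragraphs of
Appendix~\ref{app:proofs}). (ii) The same conclusion for continuous connections, with no irreducibility assumption
(\S\ref{sec:theory}). (iii) An account of the steps in the known proofs that become unnecessary (\S\ref{sec:compare}).

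A small example shows the mechanism. On the connection $e(a)=a$, both $G=a(b-a)$ and $F=b^2-a^2$ vanish, and $F$ is not a
multiple of $G$. Eliminating $b^2$ between them gives $bG-aF=-aG$, that is,
\[
  aF=(b+a)\,G .
\]
The factor $b+a$ is monic in $b$, and this alone forces $a$ to divide $G$. Cancelling $a$ leaves the smaller relation
$b-a$. We show that the first failure of divisibility by $G$ always produces an identity of this shape. A relation that
cannot be made smaller therefore divides every other.

\paragraph{Related work.} Describing indistinguishable polynomials by a vanishing ideal goes back to \citet{pistone}.
That an irreducible $P$ divides every polynomial sharing infinitely many zeros with it is a form of Study's lemma. The
shortest proof we know applies Gauss's lemma and then Euclid's algorithm over $\R(a)$
(\citealp[\S1.6]{fulton}; \citealp[Ch.~1, \S1.1]{shafarevich}). The statement of our Lemma~\ref{lem:principal} is also
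classical: it follows from Gauss's lemma, or from the structure theorem of \citet{lazard} for Gr\"obner bases in two
variables. Lazard's argument is the closest to ours. The lexicographic order and the elimination step $b^kG-hF$ belong to
it; see the accounts in \citet[\S2]{dahan} and \citet[\S10]{ceria}. Using a least counterexample in place of a theory of
divisibility follows the proof of unique factorisation in $\mathbb Z$ by \citet{zermelo}. What we add is the arrangement:
for a suitably chosen ideal, one elimination step settles the theorem. Appendix~\ref{app:related} covers other proofs.

% ============================================================== 2 ====
\section{What single-site patching leaves undetected}
\label{sec:setup}

We keep the terminology of \citet{kadu}. Fix $a_0\in\R$, sets $B_0,T\subseteq\R$ and a function $e:T\to\R$, the
\emph{operator} on the edge $A\to B$. Single-site patching reaches a \emph{pinned arm} and a \emph{recompute arm},
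\[
  A_0=\{(a_0,b):b\in B_0\},\qquad \Gamma=\{(a,e(a)):a\in T\}.
\]

\begin{definition}[Vanishing ideal; onset]
For $X\subseteq\R^2$, let $I(X)$ consist of the polynomials in $\R[a,b]$ that are zero throughout $X$. Members of
$I(A_0\cup\Gamma)$ are called \emph{blind}. The \emph{onset} $d^*$ is the least total degree of a nonzero blind
polynomial, or $\infty$ if there is none.
\end{definition}

We write $(G)$ for the set of polynomial multiples of $G$. To speak of a smallest polynomial, we compare degrees in $b$
first and break ties by the leading coefficient.

\begin{definition}[Size]
Write a nonzero polynomial as $f(a)\,b^n+\cdots$, where $f\neq0$ and the dots stand for lower powers of $b$. Its
\emph{size} is the pair $(n,\deg f)$. Sizes are ordered lexicographically, and $0$ counts as smaller than every other
polynomial.
\end{definition}

Every nonempty set of polynomials has a member of least size: minimise $n$, then $\deg f$.

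% ============================================================== 3 ====
\section{The smallest relation on the edge divides all the others}
\label{sec:theory}

This section states the theorem and the one lemma behind it. Appendix~\ref{app:proofs} proves both.

\begin{theorem}[Operator-slice theorem; \citealp{kadu}]
\label{thm:operator}
Suppose that both arms are infinite, and that $\Gamma$ lies in the zero set of an irreducible $P\in\R[a,b]$ that is not a
constant multiple of $a-a_0$. Then
\[
  I(A_0\cup\Gamma)=\bigl((a-a_0)P\bigr)\qquad\text{and}\qquad d^*=1+\deg P .
\]
\end{theorem}

The proof allows finitely many exceptions on the recompute arm. It works with the ideal
\begin{equation}
\label{eq:J}
  J=\{F\in\R[a,b]:\ F\text{ vanishes at all but finitely many points of }\Gamma\}.
\end{equation}
A nonzero polynomial in $a$ alone vanishes at only finitely many points of a graph. Such factors can therefore be
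cancelled:
\begin{equation}
\label{eq:cancel}
  hF\in J,\quad 0\neq h\in\R[a],\quad F\in\R[a,b]\qquad\Longrightarrow\qquad F\in J .
\end{equation}
This rule is the only property of the ideal that the lemma needs.

\begin{lemma}[A smallest member generates]
\label{lem:principal}
Let $J$ be any nonzero ideal of $\R[a,b]$ that satisfies \eqref{eq:cancel}, and let $G$ be a smallest nonzero member of
$J$. Then $J=(G)$.
\end{lemma}

Irreducibility enters only afterwards, to identify $G$ with $P$. The pinned arm contributes the factor $a-a_0$, which
the same rule \eqref{eq:cancel} removes. On a continuous edge there are no exceptional points, and we can do without $P$
altogether.

\begin{proposition}[Onset on a continuous edge]
\label{prop:continuous}
Let $B_0$ be infinite, and let $e$ be continuous on an interval $T$ with nonempty interior. If $I(\Gamma)=0$, then
$d^*=\infty$. Otherwise let $G$ be a nonzero member of $I(\Gamma)$ of least total degree. Then
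$I(A_0\cup\Gamma)=\bigl((a-a_0)G\bigr)$ and $d^*=1+\deg G$.
\end{proposition}

An affine edge $e(a)=ma+c$ has $G=b-ma-c$ and onset $2$. For the ReLU edge $e(a)=\max(a,0)$, swept across the kink, the
graph lies on $b(b-a)=0$ and on no line. Thus $G=b(b-a)$ and the onset is $3$. Every polynomial vanishing on this graph
is a multiple of $b(b-a)$, so none is irreducible and Theorem~\ref{thm:operator} does not apply to it.

\begin{remark}[Scope of the proof]
\label{rem:scope}
Theorem~\ref{thm:operator} assumes no regularity of $e$ or $T$, and its proof is valid over any infinite field. The
condition that $P$ is not a multiple of $a-a_0$ is automatic for an infinite graph. Under that condition the theorem also
holds for an infinite set $\Gamma$ that is not a graph (Appendix~\ref{app:proofs}).
\end{remark}

% ============================================================== 4 ====
\section{The proof needs no theory of factorisation}
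\label{sec:compare}

Table~\ref{tab:compare} lists what each route to the theorem must establish first. The textbook route leaves the
polynomial ring for $\R(a)[b]$, where division always works. It must then show that $P$ stays irreducible there and that
divisibility descends to $\R[a,b]$. Both steps rest on Gauss's lemma, which in turn rests on greatest common divisors or
primes in $\R[a]$. Our proof never leaves $\R[a,b]$, so it has nothing to transfer. Minimality hands it a cofactor that
is monic in $b$, and for a monic cofactor, inspecting one coefficient does the job of Gauss's lemma.

\begin{table}[h]
\centering\small
\caption{Prerequisites of proofs of Theorem~\ref{thm:operator}. Every route also uses the factor theorem, the resulting
bound on the number of roots, and additivity of degrees.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
route & what must be established first\\
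\midrule
\citet{kadu} & B\'ezout's theorem; the intersection of the ideals of two coprime polynomials\\
Euclid over $\R(a)$ & Gauss's lemma; transfer of irreducibility and divisibility between $\R[a,b]$ and $\R(a)[b]$; the
identity $UP+VF=1$ for coprime elements of $\R(a)[b]$\\
minimal polynomial over $\R(a)$ & division in $\R(a)[b]$; contents and primitive parts; Gauss's lemma\\
resultants & the resultant identity; the criterion for a zero resultant; unique factorisation\\
\citet{lazard} & a finite Gr\"obner basis; divisibility among its leading coefficients; an induction along the basis\\
\midrule
this note & division with remainder in $\R[a]$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Scope and limitations.} The comparison is between complete arguments. A proof that quotes B\'ezout's theorem
or Gauss's lemma can be printed in fewer lines, because the quoted result carries the difficulty. The applications in
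\citet{kadu} to affine and normalisation edges only check the hypotheses of the theorem, and they carry over unchanged.
We do not revisit their separate lemma on softmax and gated edges, their bound for many sites or their experiments.

\paragraph{Conclusion.} The blind polynomials of an algebraic edge have a single generator because a graph meets each
vertical line at most once. This lets factors in $a$ alone be cancelled, and cancellation makes the smallest relation on
the edge divide every other.

\appendix
% ============================================================== A ====
\section{Status of the claims}
\label{app:status}

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}lXl@{}}
\toprule
claim & origin of the statement & status\\
\midrule
Theorem~\ref{thm:operator} & \citet{kadu} & proved below\\
Lemma~\ref{lem:principal} & classical & proved below\\
Proposition~\ref{prop:continuous} & a consequence of the lemma, not stated by \citet{kadu} & proved below\\
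\bottomrule
\end{tabularx}
\end{center}

% ============================================================== B ====
\section{Proofs}
\label{app:proofs}

\paragraph{Lemma~\ref{lem:principal}.} Suppose that $J\neq(G)$, and let $F$ be a smallest member of $J\setminus(G)$.
Since $F$ is not smaller than $G$, we can write
\[
  G=g(a)\,b^n+\cdots,\qquad F=f(a)\,b^{n+k}+\cdots,\qquad f,g\neq0,\quad k\ge0 .
\]
Then $\deg f<\deg g$, for otherwise subtracting a constant multiple of $a^{\deg f-\deg g}b^kG$ would make $F$ smaller.
Divide $g$ by $f$: we get $g=hf+r$, with $h$ nonconstant and with $r=0$ or $\deg r<\deg f$. The polynomial
$b^kG-hF=r\,b^{n+k}+\cdots$ lies in $J$ and is smaller than $F$, so it equals $QG$ for some polynomial $Q$. Thus
\begin{equation}
\label{eq:key}
  hF=(b^k-Q)\,G .
\end{equation}
Only powers of $b$ below $b^k$ occur in $Q$, since otherwise $QG$ would have size at least $(n+k,\deg g)$ and be larger
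than $F$.

It follows that $h$ divides every coefficient of $G=\sum_jg_j(a)\,b^j$. Indeed, if $j$ were the largest index with
$h\nmid g_j$, the coefficient of $b^{k+j}$ in \eqref{eq:key} would be a multiple of $h$ on the left, and $g_j$ plus a
multiple of $h$ on the right. So $G/h$ is a nonzero polynomial smaller than $G$. It lies in $J$ by \eqref{eq:cancel},
contradicting the choice of $G$. $\square$

\paragraph{Theorem~\ref{thm:operator}.} The ideal $J$ of \eqref{eq:J} contains $P$. It satisfies \eqref{eq:cancel},
because a nonzero $h(a)$ has finitely many roots and $\Gamma$ has at most one point above each. By the lemma, $J=(G)$.
Since $\Gamma$ is infinite, $G$ is nonconstant. It divides the irreducible $P$, so $J=(P)$. Now let $F$ be blind. The
polynomial $F(a_0,b)$ has infinitely many roots and is therefore zero, so $F=(a-a_0)F_1$ for a polynomial $F_1$. As
$F\in J$, rule \eqref{eq:cancel} gives $F_1\in J=(P)$. Conversely, every multiple of $(a-a_0)P$ vanishes on both arms.
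Hence $I(A_0\cup\Gamma)=\bigl((a-a_0)P\bigr)$. Total degrees add under multiplication, so $d^*=1+\deg P$. $\square$

\paragraph{Proposition~\ref{prop:continuous}.} For $F\in J$, the continuous function $F(a,e(a))$ is zero at all but
finitely many points of the interval $T$, hence at all of them. So $J=I(\Gamma)$. If this ideal is zero, no nonzero
polynomial is blind. Otherwise the lemma gives it a generator. Any nonzero member $G$ of least total degree is a constant
multiple of that generator, so $J=(G)$. The proof of the theorem, from ``Now let $F$ be blind'' onwards, applies with $G$
in place of $P$. $\square$

\paragraph{Arms that are not graphs (Remark~\ref{rem:scope}).} Let $\Gamma$ be any infinite subset of the zero set of
$P$. If each vertical line meets $\Gamma$ in finitely many points, \eqref{eq:cancel} still holds and the proof is
unchanged. Otherwise some line $a=t$ contains infinitely many points of $\Gamma$. Then $a-t$ divides $P$, so $P$ is a
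constant multiple of $a-t$, and $t\neq a_0$ by hypothesis. For a blind $F=(a-a_0)F_1$, the polynomial $F_1(t,b)$ has
infinitely many roots, so $P$ divides $F_1$. The converse inclusion and the onset follow as before. $\square$

% ============================================================== C ====
\section{Further related work}
\label{app:related}

\paragraph{Resultants and B\'ezout's theorem.} \citet{fischer} proves Study's lemma with resultants. \citet{hilmar}
derive B\'ezout's theorem from Euclid's algorithm. They count intersections with multiplicity, which is much more than
Theorem~\ref{thm:operator} requires.

\paragraph{Real zero sets.} \citet{balaich} use long division to find a common factor of two real polynomials with the
same zero set. They assume that infinitely many parallel lines meet that set in as many points as the relevant degree,
and they rely on rational-function coefficients and unique factorisation in $\R[a,b]$. The proof above needs none of
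these.

\end{document}
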